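# Superstition and Rational Learning without Near Purity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fudenberg and Levine [2006] study perfect-information games in which no player moves twice on a path. Under a no-ties condition, they show that patient rational learners can sustain any subgame-confirmed outcome that comes from a nearly pure equilibrium, and they ask whether near purity is needed. We remove it for generic payoffs. Nature may randomize on the equilibrium path, and players may randomize off it. The construction uses one prior per player role, independent across nodes and fitted to the equilibrium, and it takes the patient limit along a sequence of discount factors. Together with a converse, this shows that for generic payoffs the outcomes that are patiently stable under some independent non-doctrinaire priors are exactly the subgame-confirmed ones.

## 1. Introduction

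A social rule can rest on a false belief for a long time if nobody has a reason to test that belief. Which rules of this kind survive among people who learn rationally and care greatly about the future?

Fudenberg and Levine [2006], henceforth FL, ask this in the overlapping-generations model of Fudenberg and Levine [1993]. A state is *patiently stable* if it is a limit of steady states as first the lifetime and then the patience of agents grows. FL propose *subgame-confirmed equilibrium* as the answer: play is Nash, and it is self-confirming in the subgames that one deviation can reach. Their Theorem 6.1 says that in simple games with no own ties, such an equilibrium is path equivalent to a patiently stable state if it is *nearly pure*. (We use the numbering of their September 2005 manuscript.)

Near purity excludes all chance events on the equilibrium path and all mixing by players off it. FL leave open whether it is needed. To our knowledge, theirs is still the best sufficient condition. Fudenberg and He [2026b] report it in this form, along with a converse by Li and Pan [2026] for independent priors that satisfy regularity conditions.

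We show that in simple games with generic payoffs, *every* subgame-confirmed equilibrium is path equivalent to a patiently stable state for suitable priors. There are two obstacles.

The first is chance on the path. An unlucky agent may abandon his equilibrium action forever, and his mistakes give off-path players a reason to experiment. FL note that their argument would extend if such agents were a fraction $o((1-\delta)^2)$ of the population. That rate is false in general. We show that $o((1-\delta))$ holds for uniform priors, and that this is enough.

The second is mixing off the path. Agents in one role share a prior, so their differences must come from experience. We construct steady states in which a deviation has probability of order $1-\delta$. Off-path agents who happen to see it often come to expect it often, and they experiment. The others do not. A suitable prior makes these groups have any desired sizes. The potential deviator is kept nearly indifferent, and this determines how often the deviation occurs.

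## 2. Two Examples

***Example 2.1: The Hammurabi Game with an Uncertain Harvest***

In FL's Hammurabi game, a suspect chooses between **exit** and **crime**. After a crime, an accuser tells the **truth** or **lies**, and a trial by river decides who is punished. Crime is deterred by truthful accusations, which rest on a false belief about what the river does after a lie. Replace the suspect's sure payoff from **exit** by a lottery with the same mean, whose odds he must learn. The no-crime profile is still subgame-confirmed, but it is no longer nearly pure.

***Example 2.2: A Four Player Centipede Game***

This is a version of the game in FL's Appendix B. Players 1 to 4 move in order, and each may **drop** or **pass**.

| Outcome | Payoffs |
|---|---|
| 1 drops | (4, 2, 1, 2) |
| 2 drops | (7, 5, 3, 5) |
| 3 drops | (0, 4, 5, 4) |
| 4 drops | (2, 3, 4, 3) |
| all pass | (6, 8, 6, 8) |

There is a subgame-confirmed equilibrium in which 1 drops, 2 and 4 pass, and 3 passes with probability 1/2. The 3's who drop believe that 4 would drop. Pure self-confirming play after a pass by player 1 gives him 7 or 6, so no nearly pure equilibrium has him drop.

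## 3. Simple Games

A *simple game* is a finite game of perfect information in which each player moves at most once on any path. Nature may move anywhere, with fixed probabilities. We take every nonterminal node to have at least two actions, and we scale payoffs $u_i$ to lie in $[0,1]$.

Action $a$ at node $x$ leads to node $xa$. The terminal nodes weakly after $y$ form the set $Z(y)$, and $\ell$ is the total number of terminal nodes. A behavior profile $\pi$ gives a distribution $\pi_x$ at each node, with the true probabilities at Nature's nodes. It reaches $y$ with probability $p(y|\pi)$, and it gives player $i$ the expected payoff $v_i(y|\pi)$ from $y$ on. Profiles are *path equivalent* if they induce the same distribution on terminal nodes.

If $i$ moves at $x$, let $\underline u(xa)$ and $\bar u(xa)$ be his lowest and highest payoffs in $Z(xa)$. His *security level* is $w(x)=\max_a\underline u(xa)$. An action that attains it is *secure*.

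**Definition 3.1:** The game has *no own ties* if, at each node $x$ of each player $i$, the sets
$$\{u_i(z):z\in Z(xa)\}\cup\{v_i(xa|s): s\text{ a pure profile of the players}\}$$
for different actions $a$ are disjoint.

Secure actions are then unique. FL compare terminal payoffs with terminal payoffs, and expected payoffs with expected payoffs. Like Fudenberg and He [2026b, Assumption 1], we also compare one kind with the other. Section 8 shows that FL's theorem needs this addition too.

Fix the tree and Nature's probabilities. A property holds *for generic payoffs* if it holds outside a closed set of payoff assignments of Lebesgue measure zero.

## 4. Subgame-Confirmed Equilibrium

A profile is *self-confirming* if every pure strategy used is a best response to some belief that is correct at the nodes reached when that strategy is played. Different strategies may be supported by different beliefs, and beliefs about Nature are treated like beliefs about players.

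**Definition 4.1 (FL):** A Nash equilibrium is *subgame-confirmed* if it is self-confirming in every subgame that starts at an immediate successor of a node on its path.

**Lemma 4.1:** *A profile $\pi$ is self-confirming in the subgame at $y$ if and only if $v_i(xa|\pi)\ge w(x)$ whenever $x$ is a node of player $i$ reached from $y$ and $\pi_x(a)>0$.*

*Proof:* An agent who uses $a$ at $x$ has correct beliefs about reaching $x$ and about the value of $a$. He values a secure action at $w(x)$ or more, so the inequality is necessary. For sufficiency, let him believe that each action he does not use leads to its worst terminal node. ∎

Call a self-confirming profile *strict* if this inequality is strict for all non-secure actions used at reached nodes. The profile $s^0$ that takes a secure action everywhere is strict in every subgame.

A *pure path* specifies one action $\hat a(x)$ at each player node that is reached when these actions and Nature's probabilities are followed. A *deviation* is a pair $e=(x,a)$, where $x$ is such a node and $a\ne\hat a(x)$. Let $v^*(x)$ be the mover's expected payoff from following the path at $x$.

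**Definition 4.2:** The deviation $(x,a)$ is *strictly deterred* if some pure strict self-confirming profile in the subgame at $xa$ gives the deviator less than $v^*(x)$. It is *marginally deterred* if some strict self-confirming profile in that subgame satisfies the following conditions.

(i) It gives the deviator exactly $v^*(x)$.

(ii) It uses the secure action with positive probability at every player node it reaches.

(iii) Among those nodes, the probability of the secure action is smallest at a single node $y^*$. Some other action $a^*$ used at $y^*$ gives the deviator an expected payoff different from that of the secure action.

**Lemma 4.2:** *(a) With no own ties, every Nash equilibrium has a pure path. If the players' strategies in a subgame-confirmed equilibrium are pure, every deviation is strictly deterred.*

*(b) For generic payoffs there are no own ties, and every deviation from the path of a subgame-confirmed equilibrium is strictly or marginally deterred.*

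*Proof:* At a last on-path node where a player mixes, he would be indifferent between two pure continuations, which is an own tie. In a pure equilibrium, equality in a Nash inequality would also be an own tie. So would equality in Lemma 4.1 for a non-secure action. This proves (a). Part (b) is proved in Appendix B. ∎

## 5. Rational Steady-State Learning

*The Model:* Each role has a unit mass of agents, divided equally among ages $1,\dots,T$. Agents are matched at random each period and observe the terminal node of their match. They discount by $\delta$, and we write $h=1-\delta$. They believe that they face fixed but unknown distributions at the nodes of the other players and of Nature.

All agents in a role have the same prior. Throughout, priors are *independent* across nodes and *non-doctrinaire*, meaning that they have continuous densities that are positive in the interior. For each $(\delta,T)$, fix any deterministic optimal policy for each role.

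Let $R_x(a|\pi)$ be the probability that an agent of uniformly random age, who has faced $\pi$ all his life, plans to take $a$ at $x$. This is a polynomial in $\pi$. Because nobody moves twice on a path, population strategies matter only through their marginals at the nodes. So steady states correspond to solutions of $R(\pi)=\pi$.

A limit of steady states along a sequence $T\to\infty$ is *$\delta$-stable*. A limit of $\delta$-stable states along a sequence $\delta\to1$, with the priors held fixed, is *patiently stable*. The use of sequences follows Fudenberg and He [2018] and Clark, Fudenberg and He [2022].

*The Problem at One Node:* An agent cannot influence which of his nodes is reached, and his beliefs about disjoint parts of the tree stay independent. His problem therefore separates by nodes. At node $x$ he faces a bandit whose arms are his actions. Each pull of arm $a$ gives an independent draw from a distribution on $Z(xa)$, with true mean payoff $v_a$. He gets to pull only when $x$ is visited, which has probability $p$ each period. His planned action is optimal conditional on a visit today.

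Primes denote unknown quantities under his posterior, conditional on a visit today, and $E$ applied to them is the posterior expectation. Write
$$\mu_a=Ev_a',\qquad e_a=E|v_a'-\mu_a|,\qquad D'=\delta p'/h .$$
We call $D'$ the *horizon*. It is the discounted number of future visits in an infinite life.

A Dirichlet prior on $Z(xa)$ with all weights at least 1 is admissible in this model. It is induced by independent Dirichlet priors at the nodes after $xa$, in which each action gets the total weight of the terminal nodes that follow it. If the current total weight is $N$, then $v_a'$ has variance at most $1/N$. The *uniform* prior has all weights equal to 1.

The next lemma limits experimentation, and the one after it forces experimentation.

**Lemma 5.1:** *If the agent plans $a$, and his posterior on arm $a$ is Dirichlet with total weight $N$, then $\mu_a+ED'/N\ge\mu_b$ for every arm $b$.*

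*Proof:* Let $W$ be the optimal value of future visits if today's pull is not observed. Arm $b$ is worth at least $\mu_b+W$. So it suffices to show that observing one pull of $a$ raises $W$ by at most $ED'/N$.

Let the weights be $\alpha$. Draw $d\sim\mathrm{Dir}(\alpha)$, $z\sim\alpha/N$ and $B\sim\mathrm{Beta}(1,N)$ independently. Given $z$, the distribution $(1-B)d+B\mathbf 1_z$ has the law of the posterior after observing $z$ (see Sethuraman [1994]).

An agent without the observation can draw $z$ and $B$ privately. He can then record each later outcome of $a$ as $z$ with probability $B$, and act as an agent who had observed $z$ would act on these records. The records have the correct law. His actual payoff falls short of the recorded payoff by at most $B$ per visit in expectation. The total loss is at most $EB\cdot ED'\le ED'/N$. ∎

**Lemma 5.2:** *Suppose an agent of age $t$ plans $b$. Take any $D\ge0$, and put*
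$$\beta=\frac D{1+D},\qquad \zeta=2E|D'-D|+\frac{2\delta^{T-t}}h .$$
*Let $U_0,U_1,\dots$ be the payoffs from successive pulls of an arm $a\neq b$. For every stopping time $S\le\infty$ based on that arm's outcomes, his posterior satisfies*
$$E\sum_{n<S}\beta^n(U_n-\mu_b)\le(1+D)(De_b+\zeta).$$

*Proof:* With infinite life and known $p'$, the problem is an ordinary bandit with discount factor $\beta'=D'/(1+D')$ per visit. Note that $\sum_n|\beta'^n-\beta^n|=|D'-D|$. Revealing $p'$ bounds each action's value from above. Following an optimal policy of the $\beta$-bandit bounds it from below. Hence each action's value is within $\zeta/2$ of its value in the $\beta$-bandit, and $b$ is $\zeta$-optimal there.

Let $V$ be the value of the $\beta$-bandit when $b$ is replaced by the sure payoff $\mu_b$. The value of the original $\beta$-bandit is at least $V$. Starting with $b$ yields at most $\mu_b+\beta[V+(1+D)e_b]$, even if that pull reveals $b$ completely. Therefore
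$$V-(1+D)\mu_b\le(1+D)(De_b+\zeta).$$
Pulling $a$ until $S$ and taking $\mu_b$ afterwards is feasible in the problem that defines $V$, which gives the result. ∎

## 6. Patient Stability in Simple Games

Our main result is the following.

**Theorem 6.1:** *In simple games with generic payoffs, every subgame-confirmed equilibrium is path equivalent to a patiently stable state for some independent non-doctrinaire priors, one for each role. The prior densities can be taken to lie between two positive multiples of a product of Dirichlet densities.*

When only Nature randomizes, the assumption on payoffs can be made explicit and the priors simpler.

**Theorem 6.2:** *In simple games with no own ties (Definition 3.1), every subgame-confirmed equilibrium in which the players use pure strategies is path equivalent to a patiently stable state for some independent Dirichlet priors. Nature may randomize on and off the path.*

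By Lemma 4.2, both theorems follow from the next result, which can also be checked directly in a given game.

**Proposition 6.3:** *Take a simple game with no own ties, and a pure path from which every deviation is strictly or marginally deterred. There are priors as in Theorem 6.1 with the following property. Let $1-\delta=h_k=1/k!$. For every large $k$ and all sufficiently large $T$, there is a steady state in which each deviation has probability at most $2h_k$. If all deviations are strictly deterred, the priors can be Dirichlet, and the conclusion holds for every small $h$.*

Taking convergent subsequences, first in $T$ and then in $k$, gives a patiently stable state with the desired path. The proof is in Section 7.

For a characterization we also need a converse. FL conjecture one in their footnote 18, and Li and Pan [2026] prove one under regularity conditions. We know their paper only through Fudenberg and He [2026b], and we claim no priority for the converse. Appendix C gives a short proof for the whole class of priors used here.

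**Theorem 6.4:** *In any simple game, a state that is patiently stable for independent non-doctrinaire priors is path equivalent to a subgame-confirmed equilibrium.*

**Corollary 6.5:** *In simple games with generic payoffs, an outcome is patiently stable for some independent non-doctrinaire priors if and only if it is the outcome of a subgame-confirmed equilibrium.*

***Example 2.1 Continued***

For parameters with no own ties, Theorem 6.2 shows that the no-crime outcome is patiently stable, even though some unlucky suspects may turn to crime permanently.

***Example 2.2 Continued***

After a pass by player 1, let 2 pass with probability 3/4, let 3 pass with probability 1/2, and let 4 pass. The secure actions are **drop** for 2 and 3 and **pass** for 4. Passing gives both 2 and 3 a payoff of 6, above their security level of 5. Player 1 gets $\frac14\cdot7+\frac34\cdot3=4$. The node $y^*$ is player 2's, where the two actions give player 1 the payoffs 7 and 3. So the deviation is marginally deterred, and the outcome in which player 1 drops is patiently stable.

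## 7. Proof of Proposition 6.3

Like FL, we confine play to a small set, choose priors that support the intended behavior there, and apply a fixed point theorem. The new work is to control the responses when deviations have probability of order $h$. The statistical lemmas are in Appendix A.

*Coordinates and Priors:* Order the deviations at each on-path node $x$. For $e=(x,a)$, a *trial* is a period in which $x$ is reached and no earlier deviation in the order is played. A *success* is a trial in which $a$ is played. Let $\theta_e$ be the probability of success in a trial. These numbers determine $\pi_x$.

At nodes that do not follow one of his own nodes, a player starts from the prior $\mathrm{Dir}(2,\dots,2)$. At an on-path node this makes the $\theta_e$ independent, each with a $\mathrm{Beta}(2,\alpha)$ law for some $\alpha\ge2$. We multiply that density by factors $f_e(\theta_e)$ and normalize. Each $f_e$ will be at least 1, bounded, and continuous on $(0,1]$. The resulting density is continuous, since the Dirichlet density vanishes on the boundary. The posterior on $\theta_e$ depends only on the numbers of trials and successes.

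Every arm has the uniform prior unless we specify otherwise below. In particular, all arms at on-path nodes do. A *pessimistic* prior of weight $N$ puts weight 1 on each terminal node of the arm except a worst one, which gets the rest. An *optimistic* prior is defined in the same way with a best node.

*Target Play:* Fix a deviation $e=(x,a)$. Let $\hat\pi$ be its deterring profile, and let $Y_e$ be the set of player nodes that $\hat\pi$ reaches from $xa$. Call the non-secure actions used at these nodes *risky*. If $e$ is strictly deterred, put $\hat\pi^\xi=\hat\pi$ for all $\xi$.

If $e$ is marginally deterred, order the risky actions at each $y\in Y_e$, with $a^*$ last at $y^*$. Lay their probabilities end to end as intervals starting from 0. Let $0=q_0<q_1<\dots<q_K<1$ be all the endpoints, from all these nodes.

We define $K+1$ *types*. At each node, type $j\le K$ is assigned the risky action whose interval contains $(q_{j-1},q_j)$, or the secure action if there is none. Type $K+1$ is always assigned the secure action. Each risky action is thus assigned to a block of consecutive types. By Definition 4.2(iii), types $K$ and $K+1$ differ only at $y^*$.

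Let $H(\kappa,\xi)$ be the probability that a standard Brownian motion with drift $\xi$ exceeds $\kappa$ by time 1. Choose $\kappa_j>0$ so that
$$H(\kappa_j,0)=\frac{q_j-q_{j-1}}{1-q_{j-1}} .$$
Take $K$ independent events with probabilities $H(\kappa_1,0),\dots,H(\kappa_{K-1},0),H(\kappa_K,\xi)$. Let $P_j(\xi)$ be the probability that the $j$th is the first to occur, and let $P_{K+1}(\xi)$ be the probability that none occurs.

Let $\hat\pi^\xi$ be aggregate play when types have the distribution $P(\xi)$. Then $\hat\pi^0=\hat\pi$ on $Y_e$, and raising $\xi$ only shifts probability from the secure action to $a^*$ at $y^*$. Choose $\bar\xi>0$ so small that $\hat\pi^\xi$ is strict for $|\xi|\le\bar\xi$. The deviator's payoffs at $\xi=\bar\xi$ and $\xi=-\bar\xi$ lie strictly on opposite sides of $v^*(x)$.

In both cases, let $\mathcal B_y$ be the closed $r$-neighborhood of $\{\hat\pi^\xi_y:|\xi|\le\bar\xi\}$ in the simplex. It is convex. Call $\pi$ *nearby* if $\theta_e\le2h$ and $\pi_y\in\mathcal B_y$ for all $e$ and all $y\in Y_e$. Choose $r,\gamma,\rho_0>0$ so small that, for small $h$, every nearby $\pi$ has these properties:

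- Each risky action at $y\in Y_e$ has value at least $w(y)+4\gamma$.
- For $y\in Y_e$, we have $p(y|\pi)=\theta_e\rho$ with $\rho\in[2\rho_0,1]$. Here $\rho$ is the probability of a trial times the probability of reaching $y$ from $xa$.

A risky arm at $y$ has a *good record* if its successive payoffs satisfy
$$\sum_{i<n}\bigl(U_i-w(y)-3\gamma\bigr)\ge-M_0\quad\text{for all }n. \tag{1}$$
By Hoeffding's inequality, a large $M_0$ makes the probability of (1) as close to 1 as we wish, uniformly over nearby $\pi$.

**Lemma 7.1:** *Let $e$ be strictly deterred and let $\eta>0$. With $f_e\equiv1$, there are Dirichlet priors on the arms at $Y_e$ such that the following holds for small $h$ and then large $T$. For every nearby $\pi$ with $\theta_e\le h$ and every $y\in Y_e$, $R_y(\pi)$ is within $\eta$ of $\hat\pi_y$.*

*Proof:* Let $n(\nu)$ be the number of successes in the first $\nu$ trials. The averages $n(\nu)/\nu$ form a reverse martingale with mean at most $h$. So for $A\ge2$, with probability at least $1-1/A$ we have $n(\nu)\le Ah\nu$ for all $\nu$.

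Work on this event. At every actual visit to $y$ we have $n(\nu)\ge1$, and so
$$ED'\le \frac{E\theta_e'}h\le\frac{n(\nu)+2}{h\nu}\le3A .$$
The same bound applies to the hypothetical visit that determines today's plan, provided at least $1/h$ trials have occurred. The share of agents with fewer trials vanishes uniformly as $T\to\infty$.

Give the action prescribed by $\hat\pi$ an optimistic prior, and give the others pessimistic priors, all of weight $N$. An unpulled arm $b$ of the second kind has
$$\mu_b+ED'/N\le\underline u(yb)+(\ell+3A)/N .$$
If the prescribed action is secure, its posterior mean is always at least $w(y)>\underline u(yb)$. If it is risky and has a good record, its posterior mean is always at least $w(y)+3\gamma$ when $N$ is large. In either case, for large $N$, Lemma 5.1 and induction over visits show that only the prescribed action is pulled or planned. Choose $A$ and $M_0$ large, and then $N$. ∎

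**Lemma 7.2:** *Let $e$ be marginally deterred and let $\eta>0$. There are a factor $f_e$, a number $L\ge16\bar\xi^2$, and Dirichlet priors on the arms at $Y_e$ such that the following holds for $h=h_k$, large $k$ and then large $T$. For every nearby $\pi$ with*
$$\theta_e=h(1+\xi/\sqrt L),\qquad|\xi|\le\bar\xi,$$
*and every $y\in Y_e$, $R_y(\pi)$ is within $\eta$ of $\hat\pi_y^\xi$. The construction does not depend on the factors chosen for other deviations.*

*Proof:* The idea is that type $j$ passes through a phase in which his horizon is of order $\Lambda_j$. This horizon is long enough to justify trying his assigned action, and too short to justify trying those of earlier types.

*Step 1: Constants.* Choose $M_0$ so that bad records have probability much smaller than $\eta$. A risky arm at $y$ has terminal payoffs on both sides of $w(y)$. Hence there is $\omega>0$ such that, for each risky arm, every mean close enough to $w(y)$ is attained by a distribution whose probabilities are all at least $2\omega$.

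Put $\Lambda_{K+1}=3$. For $j=K,\dots,1$ in turn, put
$$M_j=\Lambda_{j+1}+2,\qquad m_j=\left\lceil\frac{M_j+M_0+6}{3\gamma}\right\rceil,$$
and choose $\Lambda_j>\Lambda_{j+1}$ so large that, with $\beta=D/(1+D)$,
$$(\omega\beta)^{m_j}(1+D)\ge m_j(M_j+M_0+1)+1\quad\text{for all }D\ge\rho_0\Lambda_j. \tag{2}$$

For a large $N$, let $N_j=N^{5^{j-1}}$ and $L_j=N_j^3$, and put $L=L_K$. Lemma A.4, applied with an error much smaller than $\eta$, supplies a number $\varepsilon>0$ independent of $N$, the factor $f_e$, and disjoint events $F_1,\dots,F_{K+1}$. On $F_j$ we say that the agent has type $j$.

*Step 2: Priors on the arms.* Fix $y\in Y_e$ and write $w=w(y)$.

- A risky arm assigned to types $j_1,\dots,j_2$ gets a Dirichlet prior with total weight $N_{j_1}$ and mean $w-M_{j_2}/N_{j_1}$. Each terminal node has at least a share $2\omega$ of the weight.
- The secure arm gets a pessimistic prior of weight $N_{K+1}$.
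- Every other arm gets a pessimistic prior of weight $N$.

*Step 3: Arms that are never pulled.* Consider an agent of type $j$ whose risky arms have good records. By Lemma A.4(a), $ED'\le\Lambda_j+1$ at every visit. The secure arm always has posterior mean at least $w$.

A risky arm whose block ends at $j_2<j$ has $M_{j_2}>\Lambda_j+1$, so by Lemma 5.1 it is never pulled. For large $N$, the same is true of the arms that $\hat\pi$ does not use. If type $j$ is assigned the secure action, he therefore takes it at every visit.

*Step 4: The assigned arm is kept once it has been tried enough.* Suppose instead that type $j$ is assigned the risky arm $c$, with block $j_1,\dots,j_2$. Write $\tilde N=N_{j_1}\le N_j$, $M=M_{j_2}$ and $m=m_{j_2}$, and take $N\ge m$. By (1), after $n$ pulls of $c$,
$$\mu_c-w\ge\frac{3\gamma n-M-M_0}{\tilde N+n}. \tag{3}$$
The right side increases in $n$, and it is at least $3/\tilde N$ when $n\ge m$.

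The remaining *rivals* of $c$ are the secure arm and the risky arms with later blocks. Each has weight at least $N_{j+1}=N_j^5$. As long as a rival $b$ has been pulled at most $L_j=N_j^3$ times, for large $N$ we have
$$\mu_b+\frac{\Lambda_1+1}{N_{j+1}}\le w+\frac2{N_j^2}<w+\frac1{\tilde N},\qquad e_b\le N_j^{-5/2}. \tag{4}$$
By Lemma 5.1 and induction, if $c$ is pulled $m$ times within the first $L_j$ successes, it is pulled at every later visit.

*Step 5: The assigned arm is tried enough.* Consider the run of successes in Lemma A.4(b). It lies within the first $L_j$ successes. Given the outcomes of the trials, each success leads to $y$ independently, with probability at least $2\rho_0$. So with probability tending to 1 as $N\to\infty$:

- the run contains at least $m$ visits to $y$;
- before the run, each node on the way from $xa$ to $y$ has been observed at least $\rho_0\varepsilon L_j/2$ times;
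- throughout the run, the empirical frequencies at those nodes are close to the truth.

The posteriors at those nodes are Dirichlet, so their standard deviations are $O(L_j^{-1/2})$. The other factor in $\rho$ is the probability of a trial. By the start of the run it has been estimated from at least a constant times $1/h$ periods. By fact (C) of Appendix A, its posterior error tends to zero in probability as $k\to\infty$.

Put $D=\delta\Lambda_jE\rho'$. Outside an event of arbitrarily small probability, at each visit in the run,
$$\rho_0\Lambda_j\le D\le\Lambda_j,\qquad E|D'-D|\le E\left|\frac{\theta_e'}h-\Lambda_j\right|+\Lambda_jE|\rho'-E\rho'|=O(N_j^{-3/2}).$$
For large $T$, the run ends before age $T/2$ with probability close to 1. So $\zeta=O(N_j^{-3/2})$ in Lemma 5.2.

Suppose that at one of these visits $c$ has been pulled $n<m$ times and a rival $b$ is planned. Consider the following rule: pull $c$ another $m$ times, continue forever if every one of these draws is a fixed best terminal node, and stop otherwise. Measure payoffs relative to $w+1/\tilde N$.

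By (3), each of the first $m$ pulls has expected payoff at least $-(M+M_0+1)/\tilde N$. The rule continues with posterior probability at least $\omega^m$. If it continues, the posterior mean exceeds $w$ by at least $6/(\tilde N+2m)\ge2/\tilde N$. Since $\Lambda_j\ge\Lambda_{j_2}$, inequality (2) shows that the rule gains at least $1/\tilde N$.

By (4), its gain relative to $\mu_b$ is at least as large. But Lemma 5.2 and (4) bound that gain by $O(N_j^{-3/2})$. As $\tilde N\le N_j$, this is a contradiction for large $N$. Thus $c$ has been pulled $m$ times by the end of the run.

*Step 6: Aggregation.* Outside an event of small probability, each type takes his assigned action at every visit after the first $L_K$ successes. A visit today is independent of the agent's history. So $R_y(b|\pi)$ equals the expected number of lifetime pulls of $b$, divided by $Tp(y|\pi)$.

For fixed $k$ we have $p(y|\pi)\ge\rho_0h$. Hence the number of visits divided by $Tp(y|\pi)$ tends to 1 in mean, uniformly in $\pi$. Each $R_y(b|\pi)$ is therefore at least $\hat\pi^\xi_y(b)$ minus an error that we can make as small as we wish. Both vectors sum to 1, and the lemma follows. ∎

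*Proof of Proposition 6.3:* For a strictly deterred deviation, let $\theta_e$ range over $[0,h]$, and call $h$ its *deterring endpoint*. For a marginally deterred deviation, let $\theta_e$ range over the interval in Lemma 7.2. Its deterring endpoint is the one at which $\hat\pi^\xi$ gives the deviator less than $v^*(x)$. Let $o_e=1$ if the deterring endpoint is the upper one, and $o_e=-1$ otherwise.

Choose $\eta<r$ and $\gamma'\in(0,1/3)$ so small that the following holds for small $h$, whenever $\pi$ is nearby and play on $Y_e$ is within $\eta$ of $\hat\pi^\xi$:

- At the deterring endpoint, $a$ is worse than $\hat a(x)$ by at least $3\gamma'$.
- At the other endpoint of a marginally deterred deviation, $a$ is better than $\hat a(x)$ by at least $3\gamma'$.

This is possible because the value of $\hat a(x)$ is $v^*(x)+O(h)$. Take the priors from Lemmas 7.1 and 7.2 for this $\eta$.

Consider the product of the intervals for the $\theta_e$, the sets $\mathcal B_y$, and the full simplices at all other player nodes off the path. Map it to itself by
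$$\theta_e\mapsto\operatorname{proj}\bigl[\theta_e+o_e\bigl(R_x(a|\pi)-\pi_x(a)\bigr)\bigr],\qquad \pi_y\mapsto\operatorname{proj}R_y(\pi),$$
where proj is the nearest-point projection onto the relevant factor. Brouwer's theorem gives a fixed point $\pi$.

By Lemmas 7.1 and 7.2, the projections onto the $\mathcal B_y$ do nothing. So $\pi_y=R_y(\pi)$ at all off-path nodes, and play on each $Y_e$ is within $\eta$ of its target.

Suppose $R_x(a|\pi)>\pi_x(a)$ for a deviation $(x,a)$. Then $\theta_e$ is at its deterring endpoint, so $\pi_x(a)\ge h/2$. But Lemma A.3 gives $R_x(a|\pi)\le Ch^{1+\gamma'}$, a contradiction for small $h$. Hence $R_x(a|\pi)\le\pi_x(a)$ for every deviation, and consequently
$$R_x(\hat a(x)|\pi)\ge\pi_x(\hat a(x))\ge1/2 .$$

Suppose now that $R_x(a|\pi)<\pi_x(a)$ for some deviation. Then $\theta_e$ is at its other endpoint. For a strictly deterred deviation this means $\pi_x(a)=0$, which is impossible. For a marginally deterred one, $a$ is better than $\hat a(x)$ by $3\gamma'$. Lemma A.3 then gives $R_x(\hat a(x)|\pi)\le Ch^{1+\gamma'}$, again a contradiction.

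Thus $R(\pi)=\pi$. If all deviations are strictly deterred, Lemma 7.2 is not used, so the priors are Dirichlet and any small $h$ will do. ∎

## 8. The Role of the Assumptions

◆ *The Rate of Mistakes*

Lemma A.3 bounds the share of mistaken agents by $h^{1+\gamma}$, where $\gamma$ depends on the payoff gap. No fixed exponent above 1 works for all games.

To see this, let a single player choose between a sure payoff $s$ and a lottery that pays 1 with probability $v>s$ and 0 otherwise. Give him the uniform prior. After $n$ draws, all of them zero, the lottery's advantage is at most $1/(n+2)-s+(1-s)^{n+1}/h$. This is negative for some $n=\log h/\log(1-s)+O(1)$. So the share of agents who end up with the sure payoff is at least a constant times
$$h^{\log(1-v)/\log(1-s)} .$$
The exponent tends to 1 as $v\downarrow s$. In particular, the rate $o(h^2)$ discussed by FL fails.

◆ *Ties*

Let player 1 choose between **out**, which pays him 1/2, and **in**. After **in**, player 2 chooses $a$ or $b$, and Nature tosses a fair coin. Player 1 gets 0 after $a$ and 1 after $b$. Player 2 gets 0 or 1/2 after $a$, and 1/4 or 1 after $b$.

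This game satisfies FL's version of no own ties, and (**out**, $a$) is a nearly pure subgame-confirmed equilibrium. It violates Definition 3.1, because the mean payoff of $a$ equals the worst payoff of $b$.

The outcome **out** is not patiently stable for any independent non-doctrinaire priors. If it were, Appendix C would show that at least half of the 2's plan $a$ in the limit, and that almost all of those have $\mu_b\le1/4+o(1)$. But $\mu_b$ exceeds 1/4 after every finite sample and converges almost surely to 5/8. Its infimum over samples is therefore almost surely above 1/4. The law of that infimum does not depend on $\delta$ or $T$, so the share of such agents tends to zero. Hence the extra comparison in Definition 3.1 cannot be omitted.

## 9. Conclusion

For generic simple games and independent non-doctrinaire priors, subgame-confirmed equilibrium describes exactly the outcomes that can be patiently stable. Randomness in the environment and disagreement among off-path players do not prevent a superstition from surviving.

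The order of limits matters. With geometric lifetimes, Fudenberg and He [2026a] obtain Nash equilibrium at all relative rates of patience and longevity, for priors within constant factors of a product of Dirichlet distributions. Our priors are in that class. Fudenberg and He [2026b] show, under no-ties and prior conditions, that simple games yield the subgame-perfect outcome when the planning horizon stays comparable to the lifetime. Our result concerns the original order, in which lifetimes grow first. Clark, Fudenberg and He [2022] also construct priors that support given equilibria in that order, for a family of two-player games.

Three questions remain. We do not know whether Theorem 6.1 holds with exactly Dirichlet priors. When a deviation is marginally deterred, our priors are built around one sequence of discount factors, and we make no claim about other sequences. Finally, we have not settled the mixed equilibria of non-generic games that fall outside Proposition 6.3.

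## Appendix A: Statistical Lemmas

Diaconis and Freedman [1990] prove the following for any full-support prior on a finite-dimensional simplex. For each $\sigma>0$, after every sufficiently long sample the posterior puts mass at least $1-\sigma$ within $\sigma$ of the empirical distribution. With Hoeffding's inequality, this gives:

**(C)** For each $\sigma>0$ there is $n$ such that, whatever the true distribution, with probability at least $1-\sigma$ the posterior expected $\ell^1$ distance from the truth is at most $\sigma$ at all sample sizes from $n$ on. This remains true if one arbitrary observation is appended.

Fact (C) applies to the outcomes of each arm. It also applies to the part of play that precedes the agent's move, which he observes every period.

Fix a node $x$ with $p>0$, and put $D=\delta p/h$, so that $1+D\le1/h$. An agent is *$\sigma$-informed about $b$* if $E|v_b'-v_b|\le\sigma$ and, for this $D$, $\zeta\le\sigma$ in Lemma 5.2. Such an agent has $|\mu_b-v_b|\le\sigma$ and $e_b\le2\sigma$.

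**Lemma A.1:** *For each $\sigma>0$ there is $n(\sigma)$, independent of $\delta$, such that the following holds for every $\pi$ once $T$ is large relative to $\delta$ and $\sigma$. The share of agents who plan $b$ without being $\sigma$-informed about $b$ is at most $\sigma+n(\sigma)/(pT)$.*

*Proof:* Apply (C), with tolerance $\sigma h/8$, to the play that precedes the agent's move. Discard a bounded number of ages at each end of life. For large $T$, all but a share $\sigma/2$ of agents have $\zeta\le\sigma$.

Apply (C) to arm $b$ with tolerance $\sigma/2$, and let $n(\sigma)$ be the resulting sample size. Each plan to use $b$ produces a pull with probability $p$. So the share who plan $b$ with fewer than $n(\sigma)$ previous pulls is at most $n(\sigma)/(pT)$. ∎

The next lemma compares optimal behavior with a finite test, as in Fudenberg and Levine [1993].

**Lemma A.2:** *Fix $\gamma,p_0>0$. There is $C$ such that the following holds for small $h$ and $p\ge p_0$. An agent who plans $b$ and is $h^3$-informed about $b$ assigns probability at most $Ch\log(1/h)$ to $\{v_a'\ge v_b+2\gamma\}$, for each $a\ne b$.*

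*Proof:* Let $P$ be that probability. On the event in question, $v_a'\ge\mu_b+\gamma$. Pull $a$ for $m=\lceil2\gamma^{-2}\log D\rceil$ visits, and continue forever if the mean of these draws is at least $\mu_b+\gamma/2$.

By Hoeffding's inequality, the chance of stopping when $v_a'\ge\mu_b+\gamma$ is at most $1/D$. So is the chance of continuing when $v_a'<\mu_b$. The bound in Lemma 5.2 is at most 1, so
$$-m+\beta^m(1+D)\left(\frac{\gamma P}2-\frac1D\right)\le1 .$$
For small $h$ we have $\beta^m\ge1/2$, and hence $P\le4(m+3)/(\gamma D)$. Finally, $p_0/(2h)\le D\le1/h$. ∎

That a Bayesian can settle on an inferior arm goes back to Rothschild [1974]. We need a rate under the true distribution.

**Lemma A.3:** *Fix $\gamma\in(0,1/3)$ and $p_0>0$, and let the arms at $x$ have uniform priors. There is $C$ such that, for small $h$ and then large $T$,*
$$R_x(b|\pi)\le Ch^{1+\gamma}$$
*for every $\pi$ with $p(x|\pi)\ge p_0$ under which some arm $a$ has $v_a\ge v_b+3\gamma$.*

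*Proof:* Let $G=\{v_a'\ge v_a-\gamma\}$, and let $P_n(G)$ be its posterior probability after $n$ pulls of $a$. By Lemmas A.1 and A.2, it suffices to bound the true probability that
$$P_n(G)\le C_1h\log(1/h)\quad\text{for some }n. \tag{5}$$

Let $n_0=\lceil\log^2(1/h)\rceil$. Except with probability $O(h^2)$, the sample mean is at least $v_a-\gamma/2$ for all $n>n_0$. Chebyshev's inequality for the Dirichlet posterior then gives $P_n(G)\ge1/2$ for those $n$.

Now fix a vector of outcome counts with total $n\le n_0$. Let $d$ be the true distribution of arm $a$, let $\mathcal L$ be the likelihood of one sequence with these counts, and let $\mathcal L^*=\max\mathcal L$. The set $G$ contains $(1-\gamma)d+\gamma\tilde d$ for every distribution $\tilde d$. By the inequality of arithmetic and geometric means,
$$\mathcal L\bigl((1-\gamma)d+\gamma\tilde d\bigr)\ge\mathcal L(d)^{1-\gamma}\mathcal L(\tilde d)^\gamma\ge\left(\frac{\mathcal L(d)}{\mathcal L^*}\right)^{1-\gamma}\mathcal L(\tilde d).$$
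Integrating over $\tilde d$ gives $P_n(G)\ge\gamma^\ell(\mathcal L(d)/\mathcal L^*)^{1-\gamma}$.

The multinomial coefficient of the counts is at most $1/\mathcal L^*$, so their true probability is at most $\mathcal L(d)/\mathcal L^*$. Each count vector satisfying (5) therefore has probability $O\bigl((h\log(1/h))^{1/(1-\gamma)}\bigr)$. There are at most $(n_0+1)^\ell$ such vectors, and $1/(1-\gamma)>1+\gamma$. ∎

The last lemma produces the types. It builds on the observation of Berk [1966] that a posterior can wander between two hypotheses that fit the truth equally well. We use $K$ such pairs, each of which dominates the posterior for one epoch.

**Lemma A.4:** *Fix $\Lambda_1>\dots>\Lambda_{K+1}=3$ and positive $\kappa_1,\dots,\kappa_K,\bar\xi,\eta$. Define $P_j(\xi)$ and $L_j=N^{3\cdot5^{j-1}}$ as in Section 7. There is $\varepsilon>0$ such that, for every large $N$, some bounded $f\ge1$, continuous on $(0,1]$, has the following property for all large $k$.*

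*Let $h=h_k$, let the prior on $\theta$ be proportional to $f$ times a fixed $\mathrm{Beta}(2,\alpha)$ density, and let the truth be $\theta=h(1+\xi/\sqrt{L_K})$ with $|\xi|\le\bar\xi$. There are disjoint events $F_1,\dots,F_{K+1}$, determined by the outcomes of the trials, with $\Pr(F_j)\ge P_j(\xi)-\eta$. On $F_j$, the posterior for $\lambda'=\theta'/h$ satisfies:*

*(a) $E\lambda'\le\Lambda_j+1$ at every success.*

*(b) If $j\le K$, then $E|\lambda'-\Lambda_j|\le1/L_j$ at each of a run of at least $\varepsilon L_j/2$ consecutive successes. The run is preceded by at least $\varepsilon L_j/2$ successes, lies within the first $L_j$ successes, and occurs between trials $\varepsilon L_j/h$ and $L_j/h$.*

*Proof:* *The prior.* Let $I(\lambda)=\lambda-1-\log\lambda$ and $I_j=I(\Lambda_j)$ for $j\le K$, and put $I_{K+1}=0$. Let $\lambda_j<1$ solve $I(\lambda_j)=I_j$. Define
$$\Phi_j(\tau)=\sum_{l=j}^K(I_l-I_{l+1})(L_l-\tau)=\Phi_j(0)-I_j\tau,\qquad\Phi_{K+1}=0 .$$

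Choose a continuous $\varphi\ge0$ such that $\lambda\varphi(\lambda)$ consists of $2K$ triangular bumps of half-width $L_K^{-2}$:

- The *low* bump $j$ is centered at $\lambda_j$ and has mass $e^{\Phi_j(0)}$.
- The *high* bump $j$ is centered at $\Lambda_j$ and has mass $e^{\Phi_j(0)}(\lambda_j/\Lambda_j)^{\kappa_j\sqrt{L_j}}$.

Put $f(\theta)=1+\sum_{k\ge k_0}\varphi(\theta/h_k)$, with $k_0$ so large that the summands have disjoint supports in $(0,1)$. Then $1\le f\le e^{O(L_K)}$. Since $h_{k+1}/h_k\to0$, we have $f(h_k\lambda)\to1+\varphi(\lambda)$ for each $\lambda>0$.

*The events.* Measure time $\tau$ as $h$ times the number of trials. Let $n(\tau)$ count successes, and put $X(\tau)=n(\tau)-\tau$ and $\bar L=L_K^{5/4}$. With probability tending to 1 as $N\to\infty$, uniformly in $\xi$ and small $h$,
$$n(1/N)=0,\qquad|X(\tau)|\le(L_1+\tau)^{2/3}\ \text{ for }\tau\le\bar L,\qquad n(\tau)\le2\tau\ \text{ for }\tau\ge\bar L. \tag{6}$$
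The first statement is Markov's inequality. The others follow from Kolmogorov's inequality on dyadic time intervals, because the drift $\xi\tau/\sqrt{L_K}$ is $o(\tau^{2/3})$ for $\tau\le\bar L$.

Say that epoch $j$ *fails* if $X<(\kappa_j-\varepsilon)\sqrt{L_j}$ throughout $[0,(1+\varepsilon)L_j]$. Say that it *fires* if $X>(\kappa_j+\varepsilon)\sqrt{L_j}$ throughout some interval of length $\varepsilon L_j$ inside $[\varepsilon L_j,(1-\varepsilon)L_j]$. Let $F_j$ be the event that (6) holds, the epochs before $j$ fail, and, if $j\le K$, epoch $j$ fires.

As $k\to\infty$, the successes converge to a Poisson process. As $N\to\infty$, Donsker's theorem shows that the processes $X(L_js)/\sqrt{L_j}$, $s\in[0,2]$, converge jointly to Brownian motions. The last has drift $\xi$, and the others have none. They are independent, because increments are independent and $L_{j-1}/L_j\to0$.

For Brownian paths, the events of firing and failing increase, as $\varepsilon\downarrow0$, to the events that the maximum on $[0,1]$ is above and below $\kappa_j$. So $\Pr(F_j)\ge P_j(\xi)-\eta$ for small $\varepsilon$, large $N$ and large $k$. Compactness makes this uniform in $\xi$.

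*The posterior up to time $\bar L$.* Fix $N$. By dominated convergence, as $k\to\infty$ the posterior density of $\lambda'$ converges to one proportional to
$$\lambda^{n}e^{-(\lambda-1)\tau}\bigl[\lambda+\lambda\varphi(\lambda)\bigr]. \tag{7}$$
The convergence holds in $L^1$ with weight $1+\lambda$, uniformly over $\tau\in[1/N,\bar L]$ and the values of $n$ allowed by (6). So it suffices to estimate (7). Call the part coming from the first term in brackets the *background*.

The likelihood in (7) equals $\exp[X\log\lambda-I(\lambda)\tau]$. It varies by a factor $1+o(1)$ across each bump. On (6), therefore,
$$\log(\text{mass of low bump }j)=\Phi_j(\tau)+O\bigl((L_1+\tau)^{3/4}\bigr), \tag{8}$$
$$\log\frac{\text{mass of high bump }j}{\text{mass of low bump }j}=\bigl(X-\kappa_j\sqrt{L_j}\bigr)\log\frac{\Lambda_j}{\lambda_j}+o(1). \tag{9}$$

The background has mass $e^\tau(n+1)!/\tau^{n+2}$ and normalized mean $(n+2)/\tau$. At a success, Stirling's formula puts the logarithm of this mass within $O(\log N)$ of $n\log(n/\tau)-n+\tau$. The latter lies between 0 and $|X|\,|\log(n/\tau)|$. Hence both the mass and the unnormalized first moment of the background satisfy (8), with $j=K+1$.

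To prove (a) up to time $\bar L$, work on $F_j$ and take $l<j$. For $\tau\le(1+\varepsilon)L_l$, high bump $l$ is negligible relative to low bump $l$, by (9). For later $\tau$, the difference $\Phi_l-\Phi_{l+1}$ is at most a negative constant times $\tau$. By (8) and (9), high bump $l$ is then negligible relative to low bump $l+1$, or relative to the background if $l=K$.

All other bumps lie below $\Lambda_j+o(1)$. For $\tau\le L_K/2$, the first moment of the background is negligible relative to the mass of low bump $K$. For $\tau\ge L_K/2$, the background has mean $1+o(1)$. Thus $E\lambda'\le\Lambda_j+o(1)$.

To prove (b), take $\tau$ in the firing interval. For every $l\ne j$, including $l=K+1$, the difference $\Phi_l-\Phi_j$ is at most a negative constant times $L_j$. By (8) and (9), all components other than high bump $j$ together have relative mass and first moment at most $e^{-c\sqrt{L_j}}$, for some $c>0$ independent of $N$. So $E|\lambda'-\Lambda_j|\le L_K^{-2}+O(e^{-c\sqrt{L_j}})$. The counts of successes in (b) follow from (6).

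*The posterior after time $\bar L$.* The posterior density is at most $\sup f$ times the posterior density under the Beta prior. Under the latter, since $n\le2\tau$, $\lambda'$ is stochastically smaller than a Gamma variable with shape $n+2$ and rate $(1-2h)\tau$. A Chernoff bound gives
$$E\bigl[\lambda'\mathbf 1\{\lambda'>3\}\bigr]\le e^{O(L_K)-c\tau}$$
for a constant $c>0$. This is less than 1 for $\tau\ge\bar L$ and large $N$. So $E\lambda'\le4\le\Lambda_j+1$, which completes (a). ∎

## Appendix B: Proof of Lemma 4.2(b)

Let $\mathcal D(y)$ be the set of self-confirming outcome distributions in the subgame at $y$. By Lemma 4.1, at a node of player $i$ it is the convex hull of the sets
$$\mathcal D_a=\{d\in\mathcal D(ya):u_i(d)\ge w(y)\}.$$
At a node of Nature it is the probability-weighted sum of the sets $\mathcal D(ya)$. By induction, $\mathcal D(y)$ is compact and convex.

We impose no own ties and three further conditions. The first two apply at each node $y$ of each player $i$, for all distinct actions $a$ and $b$.

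**(G1)** $\max_{d\in\mathcal D(ya)}u_i(d)\ne\underline u(yb)$.

**(G2)** $v_j(ya|s^0)\ne v_j(yb|s^0)$ for every player $j$ who moves before $y$.

Call $a$ *viable* if $\mathcal D_a$ is nonempty. Secure actions are viable. Let $\Omega(y)$ be the set of strict self-confirming profiles in the subgame at $y$ that use exactly the viable actions at every player node they reach. We record these profiles only at reached nodes. Then $\Omega(y)$ is relatively open in a product of simplices.

We claim that the outcomes of $\Omega(y)$ form a dense convex subset of $\mathcal D(y)$. Suppose this holds at the immediate successors of $y$. If Nature moves at $y$, take weighted sums. Otherwise, let $a$ be viable and not secure. By (G1), some outcome of $\Omega(ya)$ gives the mover more than $w(y)$. Mixing with it shows that such outcomes are dense in $\mathcal D_a$, and they form a convex set. The secure action imposes no constraint. Taking strictly positive convex combinations over the viable actions proves the claim.

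Now let player $j$ move at $x$, and let $a$ be one of his actions. The set $u_j(\mathcal D(xa))$ is a closed interval $\mathcal I$. Let $\Omega'$ consist of the profiles in $\Omega(xa)$ that satisfy Definition 4.2(iii). They automatically satisfy (ii).

If $\Omega(xa)$ is a single point, so is $\mathcal I$. Otherwise, $\Omega'$ is dense in $\Omega(xa)$, for two reasons. Equality between the probabilities of the secure action at two mixing nodes is a proper linear restriction. And the difference in $j$'s payoffs between two viable actions is a polynomial that, by (G2), does not vanish identically.

In that case the payoffs that $\Omega'$ gives $j$ are dense in $\mathcal I$. By the Tarski–Seidenberg theorem they form a finite union of points and intervals. So in both cases they omit only a finite subset $\mathcal F(xa)$ of $\mathcal I$. Our last condition is:

**(G3)** $v_j(xb|s)\notin\mathcal F(xa)$ for every $b\ne a$ and every pure profile $s$.

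Each condition, including no own ties, compares a player's payoffs after one action $b$ with a finite set determined by payoffs after another action $a$. Add the same constant to all of that player's payoffs after $b$. This leaves the finite set unchanged. In (G2) it also leaves $s^0$ after $b$ unchanged, because $j$ does not move there. So the comparison fails for only finitely many constants.

The exceptional set of payoffs is semialgebraic, and by Fubini's theorem it has measure zero. Its closure therefore has measure zero as well.

Finally, take a subgame-confirmed equilibrium and a deviation $(x,a)$. The equilibrium conditions give $v^*(x)\ge\min\mathcal I$. If $v^*(x)>\max\mathcal I$, then $s^0$ strictly deters the deviation. Otherwise $v^*(x)\in\mathcal I$. Since the path is pure, (G3) provides a profile in $\Omega'$ that gives $j$ exactly $v^*(x)$, and the deviation is marginally deterred. ∎

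## Appendix C: Proof of Theorem 6.4

Let $\bar\pi$ be patiently stable. Choose steady states $\pi^k\to\bar\pi$ with $\delta_k\to1$, and write $h=1-\delta_k$. By the order of limits, we may take $T_k$ as large as we please relative to $\delta_k$.

*Step 1: On the path.* Let $x$ be a node of player $i$ on the path of $\bar\pi$, let $\bar\pi_x(b)>0$, and put $v^*=v_i(xb|\bar\pi)$. Take $a\ne b$ with $\bar u(xa)>v^*+4\gamma$ for some $\gamma>0$. By Lemmas A.1 and A.2, all but a vanishing share of the agents who plan $b$ assign vanishing probability to
$$G=\{v_a'\ge v^*+3\gamma\}.$$

For each $n$, the posterior probability of $G$ is bounded away from zero over the finitely many samples of at most $n$ pulls. So almost all of these agents have pulled $a$ more than $n$ times. Since they make up a positive share of the population, the expected number of lifetime pulls diverges:
$$T_k\,p(xa|\pi^k)\to\infty. \tag{10}$$

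If also $v_i(xa|\bar\pi)>v^*+4\gamma$, then (C) shows that for large $n$ nearly all of them assign probability at least 1/2 to $G$, a contradiction. Thus no action is better than $b$ at $x$. Since each player moves at most once on a path, $\bar\pi$ is a Nash equilibrium.

*Step 2: At nodes visited many times.* Suppose $T_k\,p(y|\pi^k)\to\infty$ and $\bar\pi_y(b)>0$. By Lemma 5.2 with $S=\infty$, an agent who plans $b$ and is $\sigma$-informed about it satisfies
$$\mu_a\le v_b+2\sigma(1+D)\quad\text{for every }a. \tag{11}$$

Pass to a subsequence on which either $D\le1$ throughout or $D>1$ throughout. In the first case, take $\sigma$ fixed and arbitrarily small. In the second, $p\ge h$; take $\sigma=h^2$, with $T_k$ so large that $n(\sigma)/(hT_k)\to0$. In either case, Lemma A.1 shows that (11) holds, with an arbitrarily small error term, for all but an arbitrarily small share of those who plan $b$. A secure action has $\mu_a\ge w(y)$. Hence $b$ is worth at least $w(y)$ under $\bar\pi$.

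*Step 3: The equilibrium.* Consider an unused action $a$ at an on-path node $x$. Suppose first that $\bar u(xa)>v^*$. By (10), Step 2 applies at every player node that $\bar\pi$ reaches from $xa$. By Lemma 4.1, $\bar\pi$ is self-confirming in that subgame.

If instead $\bar u(xa)\le v^*$, replace play in that subgame by $s^0$. Do the same after any zero-probability move that Nature has at an on-path node. These changes preserve the path and create no profitable deviation. Subgames that start on the path are self-confirming by the Nash property. The resulting profile is subgame-confirmed. ∎
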